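# The Maximin Cramér-von Mises Weight for Families with Monotone Score

Claude

*Autonomous unpublished manuscript*

**Summary.** A minimum distance estimator of Cramér-von Mises type is commonly built from a weight on the probability scale, chosen once and used in every model. It is proved that no such weight can guarantee an asymptotic efficiency greater than $e_*=0.64278\ldots$ over the location families with log-concave density and finite information. The weight $du/[u(1-u)]^2$ guarantees $e_*$ over all one-parameter families with monotone score and finite information, and only its multiples share this property. The standard and Anderson-Darling weights guarantee nothing. Finite truncations of the optimal weight retain at least the fraction $e_*$ of the information in the correspondingly censored sample. The optimal weight also guarantees joint efficiency $3/7$ in log-concave location-scale families with finite information.

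## 1. Introduction

Let $\{F_\theta\}$ be a family of continuous distribution functions, and let $\hat F_n$ be the empirical distribution function. Millar, 1981, showed that the estimator minimizing $\int(\hat F_n-F_\theta)^2dH$ is locally asymptotically minimax over $L^2(H)$ contamination neighborhoods. Since each $H$ is optimal for its own neighborhoods and loss, that theorem does not select an $H$. In Subsect. 3B.8 of his paper Millar raises the question of selection and mentions efficiency at the model as a possible guide. His own tentative preference is for the standard choice $H=F_\theta$.

The efficiency question has mostly been studied one model at a time. Boos, 1981, and Parr and de Wet, 1981, found weights that are fully efficient for a given one-parameter family. Wiens, 1987, found minimax weights for gross error neighborhoods of a given distribution. Öztürk and Hettmansperger, 1997, studied more general weighted criteria. Weights obtained in this way depend on the model's score function.

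The weights in general use have instead the form $w(F_\theta)\,dF_\theta$, with the same $w$ for every model. Examples are $w=1$, the Anderson-Darling weight $1/[u(1-u)]$ (Boos, 1982), and the heavier weight $u^{-2}+(1-u)^{-2}$ of Luceño, 2006. A weight of this kind needs no score function. It can therefore be used even when the shape of the distribution is unknown, as in the two-sample shift problem.

This paper determines how much efficiency such a weight can guarantee when the score is monotone. The class of models includes the regular one-parameter exponential families and log-concave location families. The answer is a constant $e_*=0.64278\ldots$, attained only by the square of the Anderson-Darling weight. That weight is infinite, but it has finite truncations, of the kind that Millar's theory makes fully robust. They satisfy the same bound relative to the information in the part of the sample they use.

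The closest precedents are the bound $0.864$ of Hodges and Lehmann, 1956, and the maximin rank procedures of Gastwirth, 1966. Here the comparison is with the Cramér-Rao bound over the whole log-concave class, where every rank estimator with a fixed score has worst case efficiency zero. Full efficiency is available if one estimates the score (van Eeden, 1970; see Feng, Kao, Xu and Samworth, 2024, for recent work with monotone scores). The estimators below do not estimate it.

The proofs use the transformation of the Brownian bridge into a stationary process (Doob, 1949; Anderson and Darling, 1952). Hardy's inequality and its reverse for monotone functions (cf. Renaud, 1986) would then give a guarantee of $1/2$. The exact constant requires finding the least favorable scores. These turn out to be step functions whose jumps are equally spaced on the logistic scale. The proof combines the mass shifting argument of Motzkin and Straus, 1965, with Neumann bracketing. An averaging argument of Hunt-Stein type then excludes all other weights.

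Section 2 states the results, and Sect. 3 gives examples. The proofs occupy Sect. 4. Section 5 indicates the limits of the theory.

## 2. Statement of Main Results

Suppose first that $\theta$ is real and that the family is differentiable in quadratic mean at $\theta=0$. Set
$$\xi(u)=\frac{\partial}{\partial\theta}F_\theta(F_0^{-1}(u))\Big|_{\theta=0}.$$
Then $\xi(0)=\xi(1)=0$, the derivative $\xi'$ is the score on the probability scale, and the Fisher information is $I(\xi)=\int_0^1\xi'^2du$.

A *weight* is a nonzero Borel measure $w$ on $(0,1)$. Let $H$ be its image under $F_0^{-1}$. Under the hypotheses of Millar, 1981, his formula (2.8) gives the minimum distance estimator the asymptotic variance

$$V(w,\xi)=\frac{\iint(u\wedge v-uv)\,\xi(u)\xi(v)\,w(du)\,w(dv)}{\left(\int\xi^2dw\right)^2}.\tag{2.1}$$

We take (2.1) as the definition of $V$ for every weight, with $V=\infty$ if an integral diverges. Efficiency always refers to this variance. Multiplying $w$ by a constant does not change $V$. For a vector parameter, $V=B^{-1}\Gamma B^{-1}$, where $B=\int\xi\xi^{\mathsf T}dw$ and $\Gamma$ is the matrix version of the numerator.

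The score is monotone exactly when $\xi$ or $-\xi$ is concave, and the sign is immaterial. Let $\mathcal M$ be the set of nonzero continuous concave functions on $[0,1]$ with $\xi(0)=\xi(1)=0$ and $I(\xi)<\infty$. Every $\xi\in\mathcal M$ arises, up to sign, from a log-concave location family: take $F^{-1}(u)=\int_{1/2}^udv/\xi(v)$, so that the density satisfies $f\circ F^{-1}=\xi$.

Throughout, $0\le\varepsilon\le1/4$ and
$$T=\tfrac12\log\frac{1-\varepsilon}{\varepsilon},$$
with $T=\infty$ when $\varepsilon=0$. Let $\xi_\varepsilon$ be obtained from $\xi$ by linear interpolation on $[0,\varepsilon]$ and on $[1-\varepsilon,1]$. Then

$$I_\varepsilon(\xi)=I(\xi_\varepsilon)\tag{2.2}$$

is the information in an observation censored at its $\varepsilon$ and $1-\varepsilon$ quantiles, and $I_0=I$. Define the *guaranteed efficiency* of $w$ by

$$E_\varepsilon(w)=\inf_{\xi\in\mathcal M}\frac1{V(w,\xi)\,I_\varepsilon(\xi)}.\tag{2.3}$$

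Introduce the weights

$$w_0(du)=\frac{du}{u^2(1-u)^2},\qquad w_\varepsilon=w_0\big|_{[\varepsilon,1-\varepsilon]}+\frac{\delta_\varepsilon+\delta_{1-\varepsilon}}{\varepsilon(1-\varepsilon)}\quad(\varepsilon>0).\tag{2.4}$$

Finally, with $a(r)=r/\sinh r$ and $b(r)=r^2/(\cosh r-1)$, put

$$e(r)=\frac{2(1+a(r))^2}{3+3a(r)+b(r)},\qquad e_*=\min_{r>0}e(r)=0.64278\ldots\tag{2.5}$$

The minimum occurs at $r=L=4.81\ldots$.

(2.6) **Theorem.** *There is an absolute constant $C$ such that every weight $w$ satisfies*
$$E_\varepsilon(w)\le e_*+C(1+T)^{-2}.$$
*In particular $E_0(w)\le e_*$. If $E_0(w)=e_*$, then $w$ is a multiple of $w_0$.*

(2.7) **Theorem.** *The weights* (2.4) *satisfy*
$$E_\varepsilon(w_\varepsilon)\ge e_*+10^{-4}(1+T)^{-2}.$$
*In particular $E_0(w_0)=e_*$.*

Thus the best guarantee at censoring level $\varepsilon$ exceeds $e_*$ by an amount of exact order $1/\log^2(1/\varepsilon)$. The proof of (2.6) uses only piecewise linear $\xi$ with $I_\varepsilon=I$. These correspond to piecewise exponential log-concave densities.

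(2.8) **Theorem.** *In a location-scale family with log-concave density and finite information matrix,*
$$V(w_\varepsilon,\xi)\le\Big(\frac73+\frac{8\varepsilon}{1-2\varepsilon}\Big)I_\varepsilon(\xi)^{-1}$$
*in the ordering of positive definite matrices.*

No sharpness is claimed for the constant in (2.8).

**Subsection 2A: The Estimators.** The weight $w_0$ violates Millar's integrability condition $\int u(1-u)\,dw<\infty$. In log-concave models its variance is nevertheless attained by an estimator.

Let $F$ have a log-concave density $f$, and let $\hat F_n$ be based on $n$ observations from $F$. Put
$$R_n(\theta,u)=\hat F_n\big(q(u)+\theta^{\mathsf T}g(u)\big)-u,\qquad \xi=g\cdot(f\circ F^{-1}),$$
in one of the following cases, in each of which the true parameter is $0$.

(a) Location: $q=F^{-1}$ and $g=1$.

(b) Location and scale: $q=F^{-1}$ and $g=(1,F^{-1})^{\mathsf T}$.

(c) Two-sample shift: $q$ is the empirical quantile function of an independent sample of size $n$ from $F$, and $g=1$.

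(2.9) **Proposition.** *Assume that the information is finite. Let $\varepsilon_n=\max(\varepsilon,1/\log n)$, and let $\hat\theta_n$ minimize $\int R_n(\theta,u)^2\,w_{\varepsilon_n}(du)$ to within $o(1/n)$. Then $n^{1/2}\hat\theta_n$ is asymptotically centered normal, with variance $V(w_\varepsilon,\xi)$ in cases* (a), (b) *and $2V(w_\varepsilon,\xi)$ in case* (c).

**Subsection 2B: The Logistic Scale.** Put $s=\frac12\log(u/(1-u))$, so that $du=2u(1-u)\,ds$. If $W$ is the Brownian bridge, then $U(s)=W(u)/\sqrt{u(1-u)}$ is the stationary Markov process with covariance $k(s-t)$, where $k(s)=e^{-|s|}$. Its reproducing kernel space has norm
$$\|y\|^2=\tfrac12\int(y'^2+y^2)\,ds.$$
If $\iint k(s-t)\,d|\nu|\,d|\nu|<\infty$, then $k*\nu$ belongs to this space and $\langle k*\nu,y\rangle=\int y\,d\nu$.

Set $y(s)=\xi(u)/\sqrt{u(1-u)}$, and let $M(ds)$ be the image of $u(1-u)\,w(du)$. Then

$$I(\xi)=\|y\|^2,\qquad V(w,\xi)=\frac{\|k*(yM)\|^2}{(\int y^2dM)^2}.\tag{2.10}$$

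Up to a factor $2$, the weight $w_0$ becomes Lebesgue measure, and $w_\varepsilon$ becomes
$$M_T=ds\big|_{[-T,T]}+\tfrac12(\delta_{-T}+\delta_T).$$

A function $\xi\in\mathcal M$ is the integral of $u\wedge v-uv$ against the positive measure $-\xi''(dv)$. Hence $\mathcal M$ corresponds to the nonzero functions $y=k*\mu$ of finite norm with $\mu\ge0$. Moreover $\xi=\xi_\varepsilon$ exactly when $\mu$ is carried by $[-T,T]$.

Write $k_j$ for the $j$-fold convolution of $k$. With $r=|s|$,
$$k_2(s)=(1+r)e^{-r},\qquad k_3(s)=\tfrac12(3+3r+r^2)e^{-r}.$$
If $m_j=\iint|s-t|^je^{-|s-t|}\,\mu(ds)\,\mu(dt)$, it follows that

$$\|y\|^2=m_0,\qquad\int y^2ds=m_0+m_1,\qquad 2\|k*y\|^2=3m_0+3m_1+m_2.\tag{2.11}$$

The next fact says that a weight with a positive guarantee must be roughly uniform on this scale.

(2.12) **Proposition.** *Let $h(t)=\int e^{-2|s-t|}M(ds)$. If $E_\varepsilon(w)>0$, then $h$ is finite, and $E_\varepsilon(w)\le16\,h(t')/h(t)$ for all real $t,t'\in[-T,T]$.*

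## 3. Examples

**(3A) The Classical Weights.** Millar's integrability condition says that $M$ is finite. Then $h(t)\to0$ as $t\to\infty$, so (2.12) gives $E_0(w)=0$.

For the standard weight, $M$ is proportional to $\cosh^{-4}s\,ds$, and (2.12) gives $E_\varepsilon=O(\varepsilon)$. For the Anderson-Darling weight, $M$ is proportional to $\cosh^{-2}s\,ds$, and $E_\varepsilon=O(\varepsilon\log(1/\varepsilon))$.

**(3B) Double Exponential and Logistic Models.** The asymmetric double exponential density with mode at its $v$-quantile has $\xi$ proportional to $u\wedge v-uv$. Direct integration gives the standard weight the efficiency
$$\frac{5v(1-v)}{1+2v(1-v)}.$$
This equals $5/6$ at $v=1/2$, but only about $0.22$ at $v=0.05$. Here $\mu$ is a single atom, so by (2.11) the efficiency of $w_0$ is $2/3$ for every $v$.

At the logistic density, $\xi=u(1-u)$, and the efficiency of $w_0$ is $9/\pi^2$.

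**(3C) Two Samples of Unknown Shape.** The estimator in case (c) of (2.9) does not involve $f$. Even when $f$ is known up to translation, the information bound for the shift is $2/I$. Thus a single estimator has efficiency at least $e_*$ at every log-concave density with finite information.

Compare a rank estimator with a fixed monotone score $\varphi$, normalized by $\int\varphi=0$ and $\int\varphi^2=1$. Its efficiency is the squared correlation of $\varphi$ and $\xi'$. Let $z$ correspond to $\int_0^u\varphi$ on the logistic scale. At the model $y=k(\cdot-t)$ the efficiency is $z(t)^2$. Since $\int_T^\infty(z'^2+z^2)\ge z(T)^2$, and likewise on the left,
$$1=\|z\|^2\ge(1+T)\min_{|t|\le T}z(t)^2.$$
So no fixed score guarantees more than $1/(1+T)$. (A similar calculation for log rank tests is in Zucker and Lakatos, 1990.)

At $\varepsilon=0.05$, therefore, the guarantee is less than $0.22$ for the standard weight and less than $0.41$ for every such rank estimator, including the Hodges-Lehmann estimator. For $w_\varepsilon$ it exceeds $0.64$.

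**(3D) Least Favorable Models.** For $j=0,1,2$, the sums $\sum_{n\in\mathbb Z}|nr|^je^{-|nr|}$ are in the ratio $1:a(r):b(r)$. Hence $e(r)$ is the limiting efficiency of $w_0$ when $\mu$ is a long row of equal atoms with spacing $r$.

The least favorable densities are thus piecewise exponential, with knots whose odds $F/(1-F)$ form a geometric progression of ratio $e^{2L}$. This ratio is about $15{,}000$. Consequently (2.6) is informative only for very small $\varepsilon$, whereas the guarantee (2.7) applies at ordinary censoring levels too.

## 4. Proofs

The argument has five steps. The letters $c,C$ denote positive constants whose values may change.

**Step (i). The Constants.** Put $\kappa(r)=r\coth(r/2)$. Differentiation gives
$$S(r):=\frac{b'(r)}{a'(r)}=\frac{\kappa(\kappa-2)}{r\coth r-1}.$$
For $r\ge3$ we have
$$\kappa'=\coth(r/2)-\frac r{\cosh r-1}\ge\frac23,\qquad\kappa=r+\frac{2r}{e^r-1}\le r+\frac13.$$
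Also $(r\coth r)'\le1$. Therefore
$$(\log S)'\ge\frac{2\kappa'}{\kappa-1}-\frac1{r-1}\ge\frac4{3r-2}-\frac1{r-1}>0.$$
So on $[3,\infty)$ the function $S$ increases, and $b-aS$, whose derivative is $-aS'$, decreases.

The following values are rounded to four places.

| $r$ | $a$ | $b$ | $S$ | $3+2b/(1+a)$ | $b-aS$ |
|---|---|---|---|---|---|
| 4.8 | 0.0790 | 0.3855 | 3.6972 | 3.7146 | 0.0934 |
| 4.9 | 0.0730 | 0.3630 | 3.7915 | 3.6766 | 0.0863 |

There is thus an $L\in(4.8,4.9)$ at which $S=3+2b/(1+a)$. Define $\beta=S(L)$ and $\alpha=b(L)-\beta a(L)$. Then
$$3.69<\beta<3.80,\qquad0.086<\alpha<0.094.$$
At $r=L$ the defining equation gives $\beta-\alpha=3+3a+b=\frac12(3+\beta)(1+a)$, whence

$$e(L)=\frac{8(\beta-\alpha)}{(3+\beta)^2}.\tag{4.1}$$

Put $r_0=3.05$. We shall need

$$\beta r-r^2\ge\alpha(e^r-1)\qquad(0\le r\le r_0),\tag{4.2}$$

$$b(r)-\beta a(r)\le\alpha,\qquad a(r)^2\le\alpha-0.002\qquad(r\ge r_0).\tag{4.3}$$

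In (4.2) the difference of the two sides is concave and vanishes at $0$. At $r_0$ the left side exceeds $1.95$ and the right side is less than $1.90$.

For (4.3), the derivative of $b-\beta a$ is $a'(S-\beta)$, and $a'<0$. The maximum of $b-\beta a$ on $[3,\infty)$ is therefore attained at $L$. Finally, $a$ decreases and $a(r_0)^2<0.084$.

**Step (ii). The Extremal Inequality.**

(4.4) **Proposition.** *Let $\mu\ge0$ be carried by $[-T,T]$, where $T\le\infty$, and suppose $m_0<\infty$. With $\eta=10^{-3}(1+T)^{-2}$,*
$$m_2\le\beta m_1+(\alpha-\eta)m_0.$$

*Proof.* By monotone convergence and weak approximation on compact intervals, it suffices to treat measures with finitely many atoms $\mu_i$ at points $s_i$. The quantity to be bounded is
$$m_2-\beta m_1-(\alpha-\eta)m_0=\sum_{i,j}\mu_i\mu_j\,v(|s_i-s_j|),\qquad v(r)=(r^2-\beta r-\alpha+\eta)e^{-r}.$$

By (4.2), $v(r)\le v(0)$ for $r\le r_0$. Suppose two atoms are at distance $r\le r_0$, and transfer mass $x$ from one to the other. The sum is a quadratic in $x$ with leading coefficient $2(v(0)-v(r))\ge0$. So one of the two atoms can be emptied into the other without decreasing the sum. After finitely many such moves, the atoms $s_1<\dots<s_n$ are more than $r_0$ apart. In particular $n\le1+T$.

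For this measure let $y=k*\mu$ and $Q=m_2-\beta m_1-\alpha m_0$. By (2.11),
$$Q=2\|k*y\|^2-(3+\beta)\int y^2+(\beta-\alpha)\|y\|^2.$$
The atoms cut the line into intervals $J$. Write $\|z\|_J^2=\frac12\int_J(z'^2+z^2)$ and
$$P_J(y)=\max_z\Big\{2\int_Jyz-\|z\|_J^2\Big\},$$
with no boundary conditions imposed on $z$. Since $\|k*y\|^2=\max_z\{2\int yz-\|z\|^2\}$, we have $\|k*y\|^2\le\sum_JP_J(y)$. Therefore $Q\le\sum_JQ_J(y)$, where
$$Q_J(y)=2P_J(y)-(3+\beta)\int_Jy^2+(\beta-\alpha)\|y\|_J^2.$$
The maximizer in $P_J$ solves $z-z''=2y$ with $z'=0$ at the finite endpoints, and $P_J(y)=\int_Jyz$.

Translate a bounded $J$ to $[-r/2,r/2]$. For $y=\cosh s$ the maximizer is $(1+\frac r2\coth\frac r2)\cosh s-s\sinh s$. For $y=\sinh s$ it is $(1+\frac r2\tanh\frac r2)\sinh s-s\cosh s$. Integration gives
$$P_J(\cosh)=\tfrac34(\sinh r+r)+\tfrac{r^2}4\coth\tfrac r2,\qquad P_J(\sinh)=\tfrac34(\sinh r-r)-\tfrac{r^2}4\tanh\tfrac r2.$$
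In these two cases $\int_Jy^2=\frac12(\sinh r\pm r)$, and $\|y\|_J^2=\frac12\sinh r$. By parity, $Q_J$ has no cross term between $\cosh$ and $\sinh$.

Because $\mu\ge0$, our function has on $J$ the form $pe^s+qe^{-s}$ with $p,q\ge0$. Substitution yields
$$Q_J(y)=\sinh r\,\Big\{2pq\,\big[b(r)-\beta a(r)-\alpha\big]+(p-q)^2\big[a(r)^2-\alpha\big]\Big\}.$$
The increment of $y$ over $J$ is $\Delta_J=2(p-q)\sinh(r/2)$, so $(p-q)^2\sinh r\ge\frac12\Delta_J^2$. Since $r>r_0$, (4.3) gives
$$Q_J(y)\le-10^{-3}\Delta_J^2.$$

On the half line $[0,\infty)$ with $y=e^{-s}$, the maximizer is $(1+s)e^{-s}$. Then $P_J=3/4$ and $Q_J=-\alpha/2$. The two unbounded intervals thus contribute $-\frac\alpha2\big(y(s_1)^2+y(s_n)^2\big)$. Altogether,
$$Q\le-10^{-3}\Big(y(s_1)^2+\sum_J\Delta_J^2\Big),$$
the sum being over the bounded intervals.

On the other hand $\mu_i\le y(s_i)$, so by the Schwarz inequality
$$m_0=\sum_i\mu_i\,y(s_i)\le\sum_iy(s_i)^2\le n^2\Big(y(s_1)^2+\sum_J\Delta_J^2\Big).$$
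Hence $Q+\eta m_0\le0$. Q.E.D.

**Step (iii). Proofs of (2.7) and (2.8).** We first show that, for scalar or vector $\xi$,

$$V(w_\varepsilon,\xi)=V(w_\varepsilon,\xi_\varepsilon)\le V(w_0,\xi_\varepsilon).\tag{4.5}$$

Only the inequality for $\varepsilon>0$ needs proof. Let $y$ correspond to $\xi_\varepsilon$, so that $y(s)=y(\pm T)e^{-(|s|-T)}$ for $\pm s\ge T$. Then $\int yy^{\mathsf T}dM_T=\int yy^{\mathsf T}ds$. By the Markov property, $\int yU\,dM_T$ is the conditional expectation of $\int yU\,ds$ given $\{U(s):|s|\le T\}$. Conditioning decreases the covariance, and (4.5) follows.

Now let $\xi\in\mathcal M$, and apply (4.4) to the measure $\mu$ belonging to $\xi_\varepsilon$. With $x=m_0/(m_0+m_1)$,
$$V(w_0,\xi_\varepsilon)\,I_\varepsilon(\xi)=\frac{m_0(3m_0+3m_1+m_2)}{2(m_0+m_1)^2}\le\frac{(3+\beta)x-(\beta-\alpha+\eta)x^2}2\le\frac{(3+\beta)^2}{8(\beta-\alpha+\eta)}.$$
By (4.1) and (4.5), $E_\varepsilon(w_\varepsilon)\ge e(L)+\eta/10$. Applied with $\varepsilon=0$ to the rows of atoms in (3D), this shows that $e(r)\ge e(L)$ for all $r>0$. So $e(L)=e_*$ and $E_0(w_0)=e_*$, which proves (2.7).

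For (2.8), let $y_1$ correspond to $(f\circ F^{-1})_\varepsilon$. Since $y_1=k*\mu$ with $\mu\ge0$, we have $|y_1'|\le y_1$. Any linear combination of the two components of $\xi_\varepsilon$ corresponds to a function $y=\ell y_1$. Here $\ell=\lambda_1+\lambda_2F^{-1}(u)$ on $[-T,T]$, and $\ell$ is continued as a constant on each side. Differentiation gives $\ell'y_1=\lambda_2\sigma$, where $\sigma=\operatorname{sech}s$ on $[-T,T]$ and $\sigma=0$ elsewhere. Thus $\int(y'-\lambda_2\sigma)^2\le\int y^2$, and so
$$\int y'^2\le\int y^2+\frac{(\int y'\sigma)^2}{\int\sigma^2}.$$

Put $\tau=\tanh T=1-2\varepsilon$. Then $\int\sigma^2=2\tau$, and
$$\int y'\sigma=\operatorname{sech}T\,\big(y(T)-y(-T)\big)+\int_{-T}^Ty\operatorname{sech}s\tanh s\,ds,$$
with no boundary term if $T=\infty$. By the Schwarz inequality in $L^2(M_T)$, the square of this is at most $\big(4(1-\tau^2)+\frac23\tau^3\big)\int y^2ds$. Therefore
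$$2\|y\|^2\le K\int y^2ds,\qquad K=2+\frac{\tau^2}3+\frac{2(1-\tau^2)}\tau\le\frac73+\frac{8\varepsilon}{1-2\varepsilon}.$$

Let $B$ and $\Gamma$ be the matrices for $\xi_\varepsilon$ and $M=ds$. The last inequality says that $2I_\varepsilon\le KB$. Since $\int k=2$, Young's inequality gives $\Gamma\le2B$. Hence
$$V(w_0,\xi_\varepsilon)\le2B^{-1}\le KI_\varepsilon^{-1},$$
and (4.5) completes the proof. Q.E.D.

**Step (iv). Proofs of (2.12) and (2.6).** Let $E=E_\varepsilon(w)>0$. If $y=k*\mu$, with $\mu\ge0$ nonzero and finitely supported in $[-T,T]$, then (2.10) gives

$$\sqrt E\,\|y\|\,\|k*(yM)\|\le\int y^2dM<\infty.\tag{4.6}$$

In particular $h$ is finite. Take $y=k(\cdot-t')+x\,k(\cdot-t)$ with $x^2=h(t')/h(t)$, $x>0$. Then $\|y\|\ge1$ and $\int y^2dM\le4h(t')$. Also
$$\|k*(yM)\|\ge\int k(s-t)\,y(s)\,M(ds)\ge x\,h(t).$$
So $\sqrt E\le4x$, which is (2.12).

For (2.6) we may assume $E\ge e_*$. Normalize $M$ so that $h(0)=1$. Then $1/25\le h\le25$ on $[-T,T]$.

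*The test models.* Fix a smooth $\chi\ge0$, vanishing outside $[-1,1]$, with $\chi(0)=1$. For an integer $N\ge1$ with $(N+1)L\le T$, put
$$c_j=\chi(j/N),\qquad y=\sum_jc_j\,k(\cdot-jL),\qquad z=k*y=\sum_jc_j\,k_2(\cdot-jL).$$
Let $y_t,z_t$ denote their translates by $t$, and set $Z_t=k*(y_tM)$. Inequality (4.6) applies to $y_t$ whenever $|t|\le L$. Write $\operatorname{Av}$ for the average over $t$ with respect to the triangular density $p(t)=(L-|t|)_+/L^2$.

Put $K_i=\sum_nk_i(nL)$ and $\gamma=K_3/K_2$. By (3D), $e_*=K_2^2/(K_1K_3)$. We have $cN\le\sum c_j^2\le CN$, and
$$0\le\sum_jc_j^2-\sum_jc_jc_{j+n}=\tfrac12\sum_j(c_{j+n}-c_j)^2\le Cn^2/N.$$
Hence $\|y\|^2=K_1\sum c_j^2+O(1/N)$ and $\|z\|^2=K_3\sum c_j^2+O(1/N)$, so that

$$\|z\|/\|y\|=\gamma\sqrt{e_*}+O(N^{-2}).\tag{4.7}$$

Let $\Psi(s)=\sum_{|j|\le N}e^{-2|s-jL|}$. For $|t|\le L$,
$$\sum_jc_j^2e^{-2|s-t-jL|}\le y_t(s)^2\le C\Psi(s).$$
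The bounds on $h$ therefore give

$$\int\Psi\,dM\le CN,\qquad cN\le\int y_t^2\,dM\le CN.\tag{4.8}$$

*The effect of averaging.* Set $D=yz-\gamma y^2$. We claim that

$$D*p\ge-CN^{-2}\Psi.\tag{4.9}$$

With $s_\pm=s\pm nL/2$, define
$$D_n(s)=\tfrac12\big[k(s_+)k_2(s_-)+k(s_-)k_2(s_+)\big]-\gamma\,k(s_+)k(s_-).$$
Each $D_n$ is even, and
$$\sum_n\int D_n\,ds=K_3-\gamma K_2=0,\qquad\sum_n\int(1+n^2+s^2)\,|D_n|\,ds<\infty.$$
Expanding the products in $D$ gives
$$D*p=\sum_nD_n*g_n,\qquad g_n(s)=\sum_jc_jc_{j+n}\,p\big(s-(j+\tfrac n2)L\big).$$

The function $Lg_n$ is the piecewise linear interpolant of the values $c_jc_{j+n}$ at the nodes $(j+\frac n2)L$. Put $G(s)=\chi^2(s/(NL))$. Since $\chi(x-\delta)\chi(x+\delta)=\chi^2(x)+O(\delta^2)$,
$$Lg_n=G+O\big((1+n^2)N^{-2}\big)$$
uniformly on the line. Since $D_n$ is even,
$$D_n*G=G\int D_n\,ds+O\Big(N^{-2}\int s^2|D_n|\,ds\Big).$$
Summation over $n$ yields $|D*p|\le CN^{-2}$. This proves (4.9) for $|s|\le(N+1)L$, where $\Psi\ge c$.

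For $|s|\ge NL$, the bound $c_j\le C(N-|j|)_+/N$ gives $y(s)\le CN^{-1}e^{-(|s|-NL)}$. Together with $D\ge-\gamma y^2$, this proves (4.9) on the rest of the line.

*The bound.* Put $A=\operatorname{Av}\int y_t^2\,dM$. Integrating (4.9) against $M$ and using (4.8), we get
$$\operatorname{Av}\langle Z_t,z_t\rangle=\operatorname{Av}\int y_tz_t\,dM\ge\gamma A-C/N.$$
By (4.6)–(4.8),
$$\operatorname{Av}\|Z_t\|\,\|z_t\|\le\gamma A\sqrt{e_*/E}+C/N.$$
Subtraction gives

$$0\le\operatorname{Av}\big[\|Z_t\|\,\|z_t\|-\langle Z_t,z_t\rangle\big]\le\gamma A\big(\sqrt{e_*/E}-1\big)+C/N.\tag{4.10}$$

Now $A\ge cN$, and $E\le1$ by (4.6) and the Schwarz inequality. It follows that $E\le e_*+CN^{-2}$. Take $N$ as large as allowed, or let $N\to\infty$ if $\varepsilon=0$. This proves the inequality in (2.6) when $T\ge2L$. For smaller $T$ it follows from $E\le1$.

*Uniqueness.* Suppose $\varepsilon=0$ and $E=e_*$. By (4.10), for each $N$ there is a $t=t_N\in[-L,L]$ at which the bracket is at most $C/N$. The numbers $\lambda_N=\|Z_t\|/\|z_t\|$ are bounded, by (4.6)–(4.8). Hence
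$$\|Z_t-\lambda_Nz_t\|^2=2\lambda_N\big[\|Z_t\|\,\|z_t\|-\langle Z_t,z_t\rangle\big]\to0.$$
Taking inner products with any smooth $\varphi$ of compact support gives
$$\int\varphi\,y_{t_N}\,(dM-\lambda_N\,ds)\to0.$$
Along a subsequence, $\lambda_N\to\lambda$ and $t_N\to t_\infty$. Then $y_{t_N}$ converges locally uniformly to the strictly positive continuous function $\sum_jk(\cdot-t_\infty-jL)$. Therefore $M=\lambda\,ds$, and $w$ is a multiple of $w_0$. Q.E.D.

**Step (v). Proof of (2.9).** This is the usual linearization (cf. Pollard, 1980), with attention to the growing mass of the weight. Write $|\cdot|_n$ for the norm of $L^2(w_{\varepsilon_n})$. The total mass of $w_{\varepsilon_n}$ is $O(\log n)$. The density $f$ is bounded. By concavity of $f\circ F^{-1}$, the quantities $|x|$, $1/f(x)$ and the Lipschitz constant of $f$ are $O(\log n)$ on $F^{-1}[\varepsilon_n/2,1-\varepsilon_n/2]$.

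Both $\hat F_n-F$ and $F(q(u))-u$ are uniformly $O_p(n^{-1/2})$. Hence $|R_n(0,\cdot)|_n^2=O_p(n^{-1}\log n)$. Integration over $[1/4,3/4]$ alone shows that, uniformly in $\theta$,
$$|R_n(\theta,\cdot)|_n\ge c\min(|\theta|,1)-O_p(n^{-1/2}).$$
So with probability tending to one, $\hat\theta_n$ lies in the ball $|\theta|\le n^{-1/2}\log n$. The same is true of the minimizer of $|R_n(0,\cdot)+\theta^{\mathsf T}\xi|_n$.

Let $G_n$ be the empirical distribution function of the observations transformed by $F$. By Bernstein's inequality and a union bound over a grid, the increments of $G_n(u)-u$ over intervals of length at most $n^{-1/2}\log^3n$ are uniformly $O_p(n^{-2/3})$. Taylor's formula then gives
$$R_n(\theta,u)=R_n(0,u)+\theta^{\mathsf T}\xi(u)+O_p(n^{-2/3}),$$
uniformly over the ball and over $u\in[\varepsilon_n,1-\varepsilon_n]$. The criterion thus differs from its quadratic approximation by $o_p(1/n)$. With $B_n=\int\xi\xi^{\mathsf T}dw_{\varepsilon_n}$, which has a positive definite limit,
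$$\hat\theta_n=-B_n^{-1}\int R_n(0,u)\,\xi(u)\,w_{\varepsilon_n}(du)+o_p(n^{-1/2}).$$

In cases (a) and (b), $R_n(0,u)=G_n(u)-u$. In case (c), the same increment bound gives $R_n(0,u)=G_n(u)-\tilde G_n(u)+O_p(n^{-2/3})$, where $\tilde G_n$ is an independent copy of $G_n$. For $\varepsilon>0$ the central limit theorem finishes the proof.

For $\varepsilon=0$ it remains to check that the influence curves converge in $L^2$. On the logistic scale this holds because, for each component $y$,
$$\|k*(yM_T)-k*y\|\le\tfrac12\big(|y(T)|+|y(-T)|\big)+\Big(2\int_{|s|>T}y^2ds\Big)^{1/2}\to0$$
as $T\to\infty$. Q.E.D.

## 5. Extensions

**(5A) Comparable Weights.** Suppose $\lambda w_0\le w\le w_0$ for some $\lambda>0$. For $\xi\in\mathcal M$ the integrands in (2.1) are nonnegative, so $E_0(w)\ge\lambda^2e_*$. Luceño's weight satisfies this hypothesis with $\lambda=1/2$. Its guarantee is therefore positive, and by (2.6) it is strictly less than $e_*$.

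**(5B) General Two-Parameter Families.** Theorem (2.8) does not extend to all families whose two scores are monotone, even if the weight is fitted to the family. On $[0,1]$, for small $\theta$, take
$$F_\theta(u)=u+\theta_1\xi_1(u)+\theta_2\xi_2(u),\qquad\xi_1=u(1-u),\qquad\xi_2=\xi_1\cdot(u+N^{-1/2}\sin Nu).$$
For small $\delta$, both $\xi_1$ and $\xi_1+\delta\xi_2$ are concave. A linear change of parameters thus makes both scores monotone.

For any weight with $V$ finite, the influence curve $\psi$ of the estimator of $\theta_2$ satisfies
$$\int\psi\,\xi_2'\,du=1,\qquad d\psi=(\lambda_1\xi_1+\lambda_2\xi_2)\,dw$$
for some constants $\lambda_1,\lambda_2$. So $\psi$ is monotone on each side of an interval of length $2N^{-1/2}$. Remove that interval, and also a piece of length $N^{-1/2}$ from each end of the two intervals of monotonicity.

On what remains, $|\psi|\le N^{1/4}|\psi|_2$, where $|\cdot|_2$ is the norm of $L^2(0,1)$. Since $\xi_2$ is bounded, integration by parts bounds this part of $\int\psi\xi_2'$ by $CN^{1/4}|\psi|_2$. The removed set has measure at most $6N^{-1/2}$, and $|\xi_2'|\le CN^{1/2}$, so its contribution has the same bound.

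The variance $|\psi|_2^2$ is therefore at least $cN^{-1/2}$. The Cramér-Rao bound is $O(1/N)$, because $\int\xi_2'^2$ is of order $N$ and $\int\xi_1'\xi_2'=O(1)$. Every weight thus has efficiency $O(N^{-1/2})$ in this family.

**(5C) Remaining Questions.** The results above do not identify the best constant for log-concave location-scale families. Nor do they identify the exact maximin weight for a fixed $\varepsilon>0$; they show that $w_\varepsilon$ comes within $O(1/\log^2(1/\varepsilon))$ of the best guarantee.
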